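# Failure of Implicit Regularization in Random Fourier Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot et al. (2020) proved that ridge regression on $P$ Gaussian random features concentrates, on every dataset, around Kernel Ridge Regression (KRR) with a larger *effective ridge*. They conjectured that this extends to other features. We determine how much of it survives for random Fourier features. For $N$ data points and ridge $\lambda$, let $\tau=N/(\lambda P)$. For the RBF kernel, and for every smooth Gaussian scale mixture, in any dimension $d\ge2$, the worst-case variance of a prediction is of order $\tau$ and its worst-case bias is of order $\min(\tau,\sqrt\tau)$. The labels are noiseless and have RKHS norm at most one. When $\lambda$ and $P/N$ are fixed, both quantities therefore stay bounded away from zero, whereas Gaussian features give $O(1/P)$. No effective ridge describes the average predictor, and no deterministic function describes the predictor itself. For large $\tau$, the average predictor exceeds the largest possible KRR prediction by a factor of order $\sqrt\tau$.

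## 1. Introduction

In this paper, we ask whether the effective ridge theory of Random Feature (RF) models applies to the Fourier features of Rahimi and Recht (2007).

Jacot et al. (2020) considered features drawn from a Gaussian process with covariance $K$. Suppose that $K(x,x)=1$ and that the labels are values of a function of RKHS norm at most one. Their Theorems 4.1 and 5.1 compare the RF predictor $\hat f$ with the KRR predictor $f_{\tilde\lambda}$, for an explicit $\tilde\lambda>\lambda$:

$$|\mathbb E\hat f(x)-f_{\tilde\lambda}(x)|\le \frac{C(\lambda,\gamma)}P,\qquad \operatorname{Var}\hat f(x)\le \frac{C(\lambda,\gamma)}P,\qquad \gamma=\frac PN. \tag{1}$$

The strength of (1) is that it holds for every training set and every test point. Its authors expected Gaussianity to be a technical assumption. Their Appendix B.4 reports that Fourier features for the RBF kernel agree with $f_{\tilde\lambda}$ on MNIST when $P\ge N$.

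One might therefore expect (1) to hold for Fourier features, perhaps at a slower rate. We show that neither of its left-hand sides need tend to zero.

### 1.1 Contributions

The results are governed by the ratio $\tau=N/(\lambda P)=1/(\gamma\lambda)$. Upper bounds hold for all bounded features. Lower bounds hold for every kernel in the class of Section 2, with data in the plane.

- The worst-case distance between the average predictor and KRR is of order $\min(\tau,\sqrt\tau)$. Increasing the KRR ridge does not reduce this order.
- For fixed $\lambda$ and $\gamma$, the distance stays bounded below whatever ridge is assigned to the inputs.
- The worst-case variance is of order $\tau$. Fluctuations of size $\sqrt\tau$ occur with probability bounded below, which rules out a deterministic equivalent.
- Reproducing a KRR prediction to accuracy $\alpha$ takes $\Theta(N/(\lambda\alpha^2))$ features in the worst case. An infinite ensemble takes $\Theta(N/(\lambda\alpha))$ features per member.

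The hard datasets have effective dimension only $O(\log^3(N/\lambda))$.

### 1.2 Related works

**Effective ridges beyond Gaussian features.** Louart et al. (2018) and, for Fourier features, Liao et al. (2020) obtain deterministic equivalents when the dimension is proportional to $N$ and the data matrix has bounded operator norm. Latourelle-Vigeant and Paquette (2023) prove concentration of the test error in the proportional regime. Defilippis et al. (2024) give dimension-free equivalents under a concentration hypothesis. Our results show that hypotheses of this kind cannot simply be dropped. Dern et al. (2025) argue that infinite overparameterized ensembles are close to the kernel predictor at small ridge. Section 4.2 shows that this cannot hold uniformly over datasets.

**Approximation by Fourier features.** Sutherland and Schneider (2015) bound the pointwise error of the predictor from above. Rudi and Rosasco (2017) bound its risk when training and test points share a distribution. Poor extrapolation is known empirically as *variance starvation* (Wang et al., 2018).

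The closest lower bound is due to Avron et al. (2017). For the RBF kernel, they show that $\Omega(N/\lambda)$ features are needed for a spectral approximation of the regularized Gram matrix. The idea of exploiting rarely sampled frequencies is theirs. A spectral failure need not affect any prediction, however, because a rare frequency carries very little of $K(x,\cdot)$. Our construction makes it affect a prediction, with labels and test points fixed before the features are drawn. We also obtain the dependence on the accuracy, treat the average predictor, and cover a whole class of kernels.

**Tools.** Our upper bounds use Maurey's sampling argument and leave-one-out identities. They are close to the analysis of Mourtada and Rosasco (2022), with samples and features exchanged. The lower bounds use Kolmogorov's (1941) spectral description of the interpolation error of a stationary sequence. Potapczynski et al. (2021) used convexity to find the sign of the bias of Fourier features in Gaussian process likelihoods; we need a quantitative version for predictions.

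### 1.3 Outline

- Section 2 defines the model.
- Section 3 bounds the parameter norm and describes the hard dataset.
- Section 4 treats the average predictor, and Section 5 the variance.
- Section 6 discusses the scope of the results. The remaining proofs are in the Supplementary Material.

## 2. Setup

We consider kernels on $\mathbb R^d$, $d\ge2$, of the form

$$K(x,x')=\mathbb E\,e^{-\sigma^2|x-x'|^2/2},$$

where $\sigma>0$ is a random variable with $\mathbb E\sigma^2<\infty$. This class contains the RBF kernel, the rational quadratic kernels and the Matérn kernels of smoothness greater than one. We rescale the inputs so that $\mathbb E\sigma^2=1$.

A *Fourier feature* is $\phi(x)=\sqrt2\cos(w\cdot x+b)$, where $w\sim\mathcal N(0,\sigma^2I_d)$ given $\sigma$, and $b$ is independent and uniform on $[0,2\pi)$. It satisfies $\mathbb E[\phi(x)\phi(x')]=K(x,x')$.

Fix inputs $X=(x_1,\dots,x_N)$ and labels $y\in\mathbb R^N$. Let $\phi_1,\dots,\phi_P$ be independent features, set $v_j=\phi_j(X)\in\mathbb R^N$, and let $F$ be the matrix with columns $v_j/\sqrt P$.

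**Definition 2.1 (Fourier Feature Predictor).** For $\lambda>0$,

$$\hat f(x)=\frac1{\sqrt P}\sum_{j=1}^P\hat\theta_j\phi_j(x),\qquad \hat\theta=F^T(FF^T+\lambda I)^{-1}y .$$

**Definition 2.2 (Kernel Predictor).** For a ridge $\mu$, let $f_\mu(x)=K(x,X)(K(X,X)+\mu I)^{-1}y$.

We call $(X,y)$ *admissible* if $y_i=f^*(x_i)$ for some $f^*$ of norm at most one in the RKHS $\mathcal H$ of $K$. In that case $\|f_\mu\|_{\mathcal H}\le1$, so $|f_\mu(x)|\le1$ for all $\mu$ and $x$.

### 2.1 Bias-Variance Decomposition

All expectations are over the features. For a test distribution $\mathcal D$ and the risk $L(f)=\int(f-f^*)^2\,d\mathcal D$,

$$\mathbb E L(\hat f)=L(\mathbb E\hat f)+\int\operatorname{Var}\hat f(x)\,d\mathcal D(x). \tag{2}$$

We study $\mathbb E\hat f$ and $\operatorname{Var}\hat f$ in turn.

### 2.2 Additional Notation

Set $\Lambda=N/\lambda$ and $\tau=\Lambda/P$. We assume $\Lambda\ge1$. We abbreviate $K(X,X)$ to $K$ and write $R=(K+\lambda I)^{-1}$ and $R_P=(FF^T+\lambda I)^{-1}$. The letters $c,C$ denote positive absolute constants.

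Our examples lie in the plane of the first two coordinates. The test points are $x_\pm=(0,\pm1)$, and we put

$$Df=\tfrac12\big(f(x_+)-f(x_-)\big),\qquad \psi=\mathbb E\big[\sigma^2e^{-\sigma^2/2}\big]>0 .$$

A lower bound on the bias or variance of $D\hat f$ implies the same bound at one of the two test points.

The lower bounds hold in the range

$$\tau\ge\tau_*,\qquad \min(N,P)\ge\log^4\Lambda,\qquad \Lambda\ge\Lambda_* . \tag{3}$$

Here $\tau_*>0$ is arbitrary, and the threshold $\Lambda_*$ depends on $\tau_*$ and on the kernel. The constants in the bounds do not depend on $\tau_*$. For fixed $\lambda$ and $\gamma$, condition (3) holds for all large $N$.

## 3. First Observations

**Proposition 3.1.** *For every dataset, $\mathbb E[y^TR_Py]\le(1+2\tau)\,y^TRy$. For an admissible dataset,*

$$\mathbb E\|\hat\theta\|^2\le1+2\tau,\qquad \mathbb E\,\frac1N\sum_i(\hat f(x_i)-y_i)^2\le\frac\lambda N+\frac2P .$$

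*Proof.* We have $y^TR_Py=\min_\theta\{\|\theta\|^2+\|F\theta-y\|^2/\lambda\}$, attained at $\hat\theta$. Take $\theta=F^Tu$ with $u=Ry$. Then $\mathbb E\|\theta\|^2=u^TKu$. Since $\|v_j\|^2\le2N$,

$$\mathbb E\|F\theta-y\|^2\le\lambda^2\|u\|^2+\frac{2N}P\,u^TKu .$$

This proves the first claim. The others follow because $y^TRy\le1$ for admissible data. ∎

For fixed $\lambda$ and $\gamma$, the variance is thus $O(1/P)$ on average over the training points. A counterexample has to use other test points.

Place inputs on a fine lattice $(kh,0)$ along the horizontal axis, with many repetitions and with label zero. Then lift the site at the origin to $(0,\delta)$ and give it a small label $\eta$. The model can explain this label by a vertical slope, which changes the predictions at $x_\pm$. It can also explain it by a rapid horizontal oscillation, which does not change $D\hat f$ to leading order. We will prove that

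$$D\hat f\approx\psi\,\frac\eta\delta\cdot\frac{\delta^2}{\delta^2+V}, \tag{4}$$

where $V$ is the squared error with which the sampled kernel interpolates the origin from the rest of the lattice, ridge included.

The error $V$ is sensitive to the frequencies near the Nyquist frequency $\pi/h$. When $\tau$ is of order one, we choose $h$ so that the expected number of such features is bounded. Then $V$ obeys no law of large numbers. Taking $\delta^2$ comparable to $V$ turns its fluctuations into fluctuations of the prediction.

## 4. Average Predictor

**Theorem 4.1.**

*(i) For every admissible dataset and every $x$,*

$$|\mathbb E\hat f(x)-f_\lambda(x)|\le6\min(\tau,\sqrt\tau).$$

*(ii) In the range (3), there is an admissible dataset of $N$ distinct points such that*

$$\mathbb E D\hat f-Df_\mu\ge c\,\psi\min(\tau,\sqrt\tau)\qquad\text{for every }\mu\ge\lambda .$$

*Proof.* (Sketch of (ii); the full proof is in the Supplementary Material.) The error $V$ is a minimum of affine functions of the sampled kernel. Its mean is therefore at most its value for the exact kernel. The right side of (4) is convex and decreasing in $V$, so fluctuations of $V$ raise the average prediction. A larger ridge increases $V$ and lowers the prediction. For small $\tau$ we quantify the gain by a variance computation. For other $\tau$ we use the event that no feature falls near the Nyquist frequency. ∎

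### 4.1 Absence of an Effective Ridge

Theorem 4.1 excludes ridges larger than $\lambda$. An isolated training point excludes the smaller ones.

**Corollary 4.2.** *Fix $\lambda,\gamma>0$ and let $P=\lceil\gamma N\rceil$. There is $\kappa>0$, depending on $\lambda$, $\gamma$ and the kernel, with the following property. For all large $N$ there are $N$ distinct inputs such that, for every $\mu\ge0$, some admissible labels and some test point satisfy*

$$|\mathbb E\hat f(x)-f_\mu(x)|\ge\kappa .$$

The first bound in (1) therefore cannot be repaired by another formula for $\tilde\lambda$ in terms of the inputs, even with $o(1)$ in place of $O(1/P)$.

### 4.2 Amplification at Small Ridge

Let $\tau\ge1$. Sending $\mu\to\infty$ in Theorem 4.1(ii) gives

$$\max_\pm|\mathbb E\hat f(x_\pm)|\ge c\,\psi\sqrt\tau .$$

The target and all KRR predictors are bounded by one. For large $\tau$, sampling the features thus amplifies the prediction, and ensembling does not undo the effect. This happens at every ratio $\gamma$, including far from the interpolation threshold. For example, with $P=100N$ and $\lambda=1/N$, the infinite ensemble can make a prediction of order $\sqrt N$.

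## 5. Variance

### 5.1 Failure of Concentration

**Theorem 5.1.**

*(i) For every admissible dataset and every $x$, $\operatorname{Var}\hat f(x)\le10\,\tau$.*

*(ii) In the range (3), the dataset of Theorem 4.1(ii) satisfies*

$$\mathbb E\,|D\hat f-\mathbb ED\hat f|\ge c\,\psi\sqrt\tau .$$

*In particular, $\operatorname{Var}(D\hat f)\ge c^2\psi^2\tau$.*

**Corollary 5.2.** *There is $\kappa>0$, depending only on the kernel, such that on this dataset every deterministic function $f$ satisfies*

$$\mathbb P\Big(\max_\pm|\hat f(x_\pm)-f(x_\pm)|\ge\kappa\sqrt\tau\Big)\ge\kappa .$$

If $\mathcal D$ is uniform on $\{x_+,x_-\}$, then (2) gives $\mathbb EL(\hat f)-L(\mathbb E\hat f)\ge c^2\psi^2\tau$. For Gaussian features and fixed $\lambda,\gamma$, both risks are within $O(1/P)$ of $L(f_{\tilde\lambda})$ (Jacot et al., 2020, Corollaries 4.3 and 5.2). For Fourier features they need not approach each other.

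*Remark 5.3.* For fixed $\lambda$ and $\gamma$, the target need not depend on $N$. After dividing the lower bounds by $C\sqrt{1+\tau}$, one can take the fixed function $f^\circ(x)=\langle x,x_+\rangle\,\mathbb E[\sigma^2e^{-\sigma^2|x|^2/2}]$. For the RBF kernel this is $\langle x,x_+\rangle e^{-|x|^2/2}$.

### 5.2 Number of Features

Fix an accuracy $\alpha\le1$. By the upper bounds, $P\ge C\Lambda/\alpha^2$ features ensure $\mathbb E(\hat f(x)-f_\lambda(x))^2\le\alpha^2$ on all admissible datasets. Likewise, $P\ge C\Lambda/\alpha$ features ensure $|\mathbb E\hat f(x)-f_\lambda(x)|\le\alpha$.

By the lower bounds, both conditions are necessary up to a constant depending only on the kernel, once $\Lambda$ is large and $\min(N,P)\ge\log^4\Lambda$. At fixed ridge, a pointwise guarantee on all datasets thus requires a number of features proportional to $N$.

## 6. Conclusion

For Fourier features, the bounds (1) must be replaced by $\min(\tau,\sqrt\tau)$ for the bias and $\tau$ for the variance. These orders follow from the boundedness of the features alone. No kernel in our class does better, including the RBF kernel.

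These are worst-case results. The inputs depend on $N$, $P$ and $\lambda$, and the test points $x_\pm$ lie away from the training set. This is allowed in (1), and it is consistent with the agreement observed on MNIST. We have not treated dimension one, rough kernels such as the Laplace kernel, or lower bounds when $\tau$ tends rapidly to zero.

---

# Supplementary Material

Section A.1 proves the upper bounds. Sections A.2 and A.3 construct the dataset. Section A.4 studies the interpolation error, Section A.5 makes (4) precise, and Section A.6 completes the lower bounds.

## A. Proofs

### A.1 Upper Bounds

Here we use only that the features are i.i.d., with $\phi^2\le2$ and $K(x,x)\le1$. A subscript $(j)$ means that the $j$-th feature is deleted while the normalization $1/\sqrt P$ is kept. We have

$$R_P-R_{(j)}=-\tfrac1PR_{(j)}v_jv_j^TR_P,\qquad v_j^TR_Py=\sqrt P\,\hat\theta_j. \tag{5}$$

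By Cauchy–Schwarz and Proposition 3.1,

$$\mathbb E\hat f(x)^2\le2\,\mathbb E\|\hat\theta\|^2\le2(1+2\tau). \tag{6}$$

**Proof of Theorem 5.1(i).** Write $\hat f_{(j)}(x)=\beta_{(j)}^Ty$, where $\beta_{(j)}$ is the image of $(\phi_i(x)/\sqrt P)_{i\ne j}$ under $R_{(j)}F_{(j)}$. This matrix has norm at most $1/(2\sqrt\lambda)$. Hence $\|\beta_{(j)}\|^2\le1/(2\lambda)$ and $|\beta_{(j)}^Tv_j|\le\sqrt\Lambda$. By (5),

$$\hat f(x)-\hat f_{(j)}(x)=P^{-1/2}\big(\phi_j(x)-\beta_{(j)}^Tv_j\big)\hat\theta_j .$$

Since $(\sqrt2+\sqrt\Lambda)^2\le6\Lambda$, the Efron–Stein inequality gives

$$\operatorname{Var}\hat f(x)\le\sum_j\mathbb E\big(\hat f(x)-\hat f_{(j)}(x)\big)^2\le6\tau(1+2\tau).$$

Together with (6), this bounds the variance by $\min(6\tau,2)(1+2\tau)\le10\tau$. ∎

**Proof of Theorem 4.1(i).** Let $\beta=RK(X,x)$ and $r_j=\phi_j(x)-\beta^Tv_j$. Direct expansion gives $\mathbb E[r_jv_j]=\lambda\beta$ and $\mathbb Er_j^2+2\lambda\|\beta\|^2\le1$. Moreover,

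$$\hat f(x)-f_\lambda(x)=\frac1P\sum_j(r_jv_j-\lambda\beta)^TR_Py .$$

The vector $r_1v_1-\lambda\beta$ is centered and independent of $R_{(1)}$. By symmetry and (5),

$$\mathbb E\hat f(x)-f_\lambda(x)=-\mathbb E\Big[\tfrac1P(r_1v_1-\lambda\beta)^TR_{(1)}v_1\cdot\sqrt P\,\hat\theta_1\Big].$$

The first factor has absolute value at most $2\tau|r_1|+\sqrt\Lambda/P\le\tau(2|r_1|+1)$. The second has mean square $\mathbb E\|\hat\theta\|^2\le1+2\tau$. The bias is therefore at most $3\tau\sqrt{1+2\tau}$.

By (6) and $|f_\lambda(x)|\le1$, it is also at most $3\sqrt{1+2\tau}$. The smaller of the two bounds is at most $6\min(\tau,\sqrt\tau)$. ∎

### A.2 The Spectrum Seen by a Lattice

For $h>0$, let $\vartheta\in[-\pi,\pi)$ be $hw_1-\pi$ modulo $2\pi$, so that $\vartheta=0$ at the Nyquist frequency. Let $\rho$ be its density with respect to $ds/2\pi$, and set $\rho_0=\rho(0)$. The next lemma shows that $\rho$ has a notch at zero, whose shape is controlled uniformly over our kernels.

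**Lemma A.1.** *For every sufficiently small $\epsilon>0$, there are $h>0$ and $\Delta\in(0,1]$ such that*

1. $\rho_0\Delta=\epsilon$;
2. $\rho(s)\le2\rho_0$ *for* $|s|\le\Delta$;
3. $\rho(s)\ge\rho_0\max\{1,\,s^2/(\pi\Delta)^2\}$ *for* $|s|\le\pi$;
4. $1/\Delta\le\log_2(4/\epsilon)$.

*Proof.* Given $\sigma$, put $q=e^{-\sigma^2h^2/2}\in(0,1)$. By the Jacobi triple product, the conditional density of $\vartheta$ is

$$\sum_{k\in\mathbb Z}(-1)^kq^{k^2}e^{iks}=\prod_{\ell\ge1}(1-q^{2\ell})\Big((1-q^{2\ell-1})^2+4q^{2\ell-1}\sin^2\tfrac s2\Big).$$

This is a positive, convex and strictly increasing function of $\sin^2(s/2)$, and so is its average $\rho$. Each conditional density has mean one, so it is at most $1$ at zero and at most $2$ on $[-\pi/2,\pi/2]$. By dominated convergence, $\rho(s)$ is jointly continuous in $h>0$ and $|s|\le\pi/2$.

Let $\Delta$ be the largest $s\in(0,1]$ with $\rho(s)\le2\rho_0$. This gives item 2. By strict monotonicity, $\Delta$ is continuous in $h$. The product $\rho_0\Delta$ is thus positive and continuous in $h$, and

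$$\rho_0\Delta\le\pi\,\mathbb P(|\vartheta|\le1)\to0\qquad\text{as }h\to0 .$$

It therefore takes every small value, which gives item 1.

Items 3 and 4 are immediate if $\Delta=1$. Assume $\Delta<1$, so that $\rho(\Delta)=2\rho_0$. For $|s|\ge\Delta$, convexity gives

$$\rho(s)\ge\rho_0\,\frac{\sin^2(s/2)}{\sin^2(\Delta/2)}\ge\rho_0\,\frac{s^2}{(\pi\Delta)^2}.$$

Since $\rho\ge\rho_0$ everywhere, item 3 follows.

For item 4, let $\varphi_t$ be the density of $\mathcal N(0,t^2)$. Then $\rho(s)=2\pi\,\mathbb E\sum_k\varphi_{\sigma h}(s+(2k+1)\pi)$. The function

$$\Gamma(z)=2\pi\,\mathbb E\sum_k\varphi_{\sigma h}\big(\sqrt z\,(2k+1)\pi\big)$$

is a mixture of exponentials in $z$, hence log-convex. It satisfies $\Gamma(1)=\rho_0$ and $\Gamma(1/4)=2\rho(\pi/2)\le4$. Comparing terms gives $\rho(\Delta)\le\Gamma((1-\Delta/\pi)^2)$. Write $(1-\Delta/\pi)^2=(1-t)+t/4$, where $0\le t\le\Delta$. Then

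$$2\rho_0\le\rho_0(4/\rho_0)^t\le\rho_0(4/\epsilon)^\Delta ,$$

which is item 4. ∎

Fix such $h$ and $\Delta$, and define the scale

$$S=\rho_0/\Delta=\epsilon/\Delta^2 .$$

Put $\chi_k=(-1)^k\phi(kh,0)=\sqrt2\cos(k\vartheta+b)$. For a finitely supported real sequence $u$, write $u\cdot\chi=\sum_ku_k\chi_k$ and $\hat u(s)=\sum_ku_ke^{iks}$. Then

$$(u\cdot\chi)^2=|\hat u(\vartheta)|^2\Big(1+\cos\big(2b+2\arg\hat u(\vartheta)\big)\Big). \tag{7}$$

**Lemma A.2.** *If $u_0=1$, then $\mathbb E(u\cdot\chi)^2\ge S/2$. If also $\mathbb E(u\cdot\chi)^2\le26S$, then $\operatorname{Var}\big((u\cdot\chi)^2\big)\ge cS^2/\epsilon$.*

*Proof.* By (7), the mean equals $\int|\hat u|^2\rho\,\frac{ds}{2\pi}$ and the variance is at least $\frac12\int|\hat u|^4\rho\,\frac{ds}{2\pi}$. Also $\int\hat u\,\frac{ds}{2\pi}=u_0=1$. Item 3 of Lemma A.1 gives $\int\rho^{-1}\frac{ds}{2\pi}\le2/S$, so the first claim follows from Cauchy–Schwarz.

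Let $E=\{s\in[-\pi,\pi):|s|\le104\pi\Delta\}$. Item 3 also gives $\int_{E^c}\rho^{-1}\frac{ds}{2\pi}\le1/(104S)$. By Cauchy–Schwarz, $\int_{E^c}|\hat u|\frac{ds}{2\pi}\le\frac12$, and hence $\int_E|\hat u|\frac{ds}{2\pi}\ge\frac12$. Hölder's inequality now yields

$$\int_E|\hat u|^4\rho\,\frac{ds}{2\pi}\ge\frac{\rho_0}{2^4(104\Delta)^3}=\frac{cS^2}{\epsilon}.$$

This proves the second claim. ∎

### A.3 The Dataset

Consider any sequence of triples $(N,P,\lambda)$ with $\Lambda\to\infty$, $\tau\ge\tau_*$ and $\min(N,P)\ge\log^4\Lambda$. It suffices to prove the lower bounds for all sufficiently late terms. Limits below refer to this sequence. Set

$$\epsilon=\frac{2^{10}\pi^2(1+\tau)}{\Lambda},\qquad n=\big\lceil32\log_2^3(4\Lambda)\big\rceil .$$

Then $\epsilon\to0$ and $n=o(\min(N,P))$. Take $h$ and $\Delta$ from Lemma A.1, so that $1/\Delta\le\log_2(4\Lambda)$. Define

$$\delta=\frac{8\pi}{\Delta\sqrt\Lambda},\qquad \eta=\frac{\sqrt S}2,\qquad a=\frac{\delta^2}S=\frac1{16(1+\tau)} .$$

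Note that $\delta\to0$ and $\eta/\delta=2\sqrt{1+\tau}$.

**A filter for the notch.** Let $U$ have the symmetric triangular density on $[-\Delta/2,\Delta/2]$. Let $U'$ be independent, with density proportional to $\cos^{2n}(s/2)$ on $[-\pi,\pi)$. Define

$$u^\circ_k=\mathbb Ee^{ik(U+U')}=\Big(\frac{\sin(k\Delta/4)}{k\Delta/4}\Big)^2\binom{2n}{n+k}\Big/\binom{2n}{n}.$$

This sequence is nonnegative and supported on $|k|\le n$, and $u^\circ_0=1$. Its transform $\hat u^\circ$ is the density of $U+U'$ modulo $2\pi$ with respect to $ds/2\pi$. Hence

$$0\le\hat u^\circ\le4\pi/\Delta,\qquad \|u^\circ\|_1=\hat u^\circ(0)\le4\pi/\Delta. \tag{8}$$

The mean of $\cos^{2n}(s/2)$ is $4^{-n}\binom{2n}n\ge1/(2n+1)$. So for $\Delta\le|s|\le\pi$ and large $\Lambda$,

$$\hat u^\circ(s)\le\frac{4\pi}\Delta\,\mathbb P\big(|U'|\ge\tfrac\Delta2\big)\le\frac{4\pi}\Delta(2n+1)e^{-n\Delta^2/16}\le\frac{4\pi}{\Delta\sqrt\Lambda}=\frac\delta2. \tag{9}$$

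**Sites and labels.** Let $\mathcal I=\{-n,\dots,n\}\cup\{k_*\}$, where $k_*>n$ is any integer. The index $k_*$ is needed only for Corollary 4.2, and all estimates are uniform in it. The sites are

$$z_0=(0,\delta),\qquad z_k=(kh,0)\quad\text{for }k\in\mathcal I\setminus\{0\}.$$

The label is $\eta$ at $z_0$ and zero elsewhere.

Repeat $z_k$ with multiplicity $m_k=1+\lfloor Nu^\circ_k/(2\|u^\circ\|_1)\rfloor$. These numbers sum to at most $N/2+2n+2\le N$, and we increase $m_0$ until the sum is $N$. By (8),

$$\lambda\sum_k\frac{(u_k^\circ)^2}{m_k}\le\frac{2\|u^\circ\|_1^2}\Lambda\le\frac{\delta^2}2. \tag{10}$$

The repeated points will be separated in Section A.6.

Let $J$ be the $N\times|\mathcal I|$ matrix assigning points to sites, and let $M=J^TJ=\operatorname{diag}(m_k)$. For any Gram matrix $H$ on the sites and any $\mu>0$,

$$J^T(JHJ^T+\mu I)^{-1}J=(H+\mu M^{-1})^{-1}. \tag{11}$$

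Repeating a site thus amounts to dividing its ridge by $m_k$.

### A.4 The Interpolation Error

Let $\nu_\infty$ be the law of $(w,b)$, and let $\nu_P$ be the empirical law of the $P$ samples. For either measure and $\mu\ge0$, define

$$q_{\nu,\mu}(u)=\int(u\cdot\chi)^2\,d\nu+\mu\sum_k\frac{u_k^2}{m_k},\qquad V(\nu,\mu)=\min_{u\in\mathbb R^{\mathcal I},\,u_0=1}q_{\nu,\mu}(u).$$

Put $Z=V(\nu_P,\lambda)/S$ and $\bar Z=V(\nu_\infty,\lambda)/S$. Let $g(z)=a/(a+z)$ and $G=g(Z)$. This $G$ is the last factor in (4).

**Proposition A.3.** *We have*

$$\mathbb EG-g(\bar Z)\ge c\min(\tau,1),\qquad \mathbb E|G-\mathbb EG|\ge c\sqrt{\min(\tau,1)} .$$

*Proof.* We first establish four facts.

*(a) $\frac12\le\bar Z\le26$.* The lower bound is Lemma A.2. For the upper bound, test with $u^\circ$. By (7) and (9), $(u^\circ\cdot\chi)^2\le\delta^2/2$ when $|\vartheta|>\Delta$. By (8) and item 2 of Lemma A.1, the event $|\vartheta|\le\Delta$ contributes at most

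$$2\rho_0\cdot\frac{4\pi}\Delta\int\hat u^\circ\,\frac{ds}{2\pi}=8\pi S .$$

With (10), this gives $\bar Z\le a+8\pi\le26$.

*(b) $\mathbb P(Z\le a)\ge e^{-2P\epsilon}$.* A feature has $|\vartheta|\le\Delta$ with probability at most $2\epsilon/\pi$. With probability at least $(1-\epsilon)^P\ge e^{-2P\epsilon}$, no feature does. On that event, (9) and (10) give $q_{\nu_P,\lambda}(u^\circ)\le\delta^2=aS$.

*(c) $\mathbb E[1/Z]\le(1+2\tau)/\bar Z$.* Apply the first claim of Proposition 3.1 with $z_0$ moved back to the origin, and with label one there and zero elsewhere. By (11), $y^TR_Py=1/V(\nu_P,\lambda)$ and $y^TRy=1/V(\nu_\infty,\lambda)$.

*(d) $Z\le Y$ for a variable $Y$ with $\mathbb EY=\bar Z$.* Let $u^*$ attain $V(\nu_\infty,\lambda)$, and take $Y=q_{\nu_P,\lambda}(u^*)/S$.

We also use the identity

$$g(z)-g(\bar Z)-g'(\bar Z)(z-\bar Z)=g(z)\Big(\frac{z-\bar Z}{a+\bar Z}\Big)^2. \tag{12}$$

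**Small $\tau$.** Suppose $\tau\le1$, so that $a\in[\frac1{32},\frac1{16}]$. The variable $T=Y-\bar Z$ is the centered sum of $P$ independent copies of $W=(u^*\cdot\chi)^2/(PS)$. By Cauchy–Schwarz and (a),

$$\|u^*\|_1^2\le N\sum_k\frac{(u^*_k)^2}{m_k}\le26\Lambda S .$$

Thus $0\le W\le52\tau$. Since $P\,\mathbb EW\le26$, it follows that

$$\mathbb ET^2\le C\tau,\qquad \mathbb ET^4\le3(\mathbb ET^2)^2+(52\tau)^2\,\mathbb ET^2\le C\tau^2 .$$

By (a), Lemma A.2 applies to $u^*$ and gives $\mathbb ET^2\ge c/(P\epsilon)\ge c\tau$. By Hölder's inequality,

$$\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge c\sqrt\tau .$$

Let $B=G-g(\bar Z)-g'(\bar Z)T$. Since $G\ge g(Y)$, identity (12) gives

$$B\ge\frac{aT^2}{(a+\bar Z)^2(a+Y)}\ge0 .$$

Taking expectations and using Cauchy–Schwarz,

$$\mathbb EG-g(\bar Z)=\mathbb EB\ge\frac{a\,(\mathbb E|T|)^2}{(a+\bar Z)^3}\ge c\tau .$$

On the other hand, $G$ is a concave increasing function of $1/Z$. So (c) gives $\mathbb EG\le(1+2\tau)g(\bar Z)$, and hence $\mathbb EB\le2\tau$. Therefore

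$$\mathbb E|G-\mathbb EG|\ge|g'(\bar Z)|\,\mathbb E|T|-2\,\mathbb EB\ge c\sqrt\tau-4\tau .$$

This proves both claims for $\tau\le\tau_0$, where $\tau_0>0$ is an absolute constant.

**Remaining $\tau$.** If $\tau\ge\tau_0$, then $P\epsilon=2^{10}\pi^2(1+1/\tau)\le C$. By (b), the event $\{Z\le a\}$ has probability at least $c$. On it, $G\ge\frac12$. By (a) and (c),

$$\mathbb EG\le a\,\mathbb E[1/Z]\le2a(1+2\tau)\le\tfrac14 .$$

Hence $\mathbb E|G-\mathbb EG|\ge c$.

Finally, take expectations in (12) with $z=Z$. By (d), $g'(\bar Z)\,\mathbb E(Z-\bar Z)\ge0$. The right side of (12) is nonnegative, and on $\{Z\le a\}$ it is at least $\frac12(\frac79)^2$. Hence $\mathbb EG-g(\bar Z)\ge c$. ∎

### A.5 From the Interpolation Error to the Predictor

**Lemma A.4.** *The dataset of Section A.3 is admissible for large $\Lambda$. Moreover,*

$$\mathbb E\Big|\frac\delta\eta D\hat f-\psi G\Big|\to0,\qquad \sup_{\mu>0}\Big|\frac\delta\eta Df_\mu-\psi\,g\Big(\frac{V(\nu_\infty,\mu)}S\Big)\Big|\to0 .$$

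*Proof.* Define three functions of $(w,b)$:

$$\xi_\delta=\frac{\phi(0,\delta)-\phi(0,0)}\delta,\qquad \xi=-\sqrt2\,w_2\sin b,\qquad \zeta=D\phi=-\sqrt2\sin w_2\sin b .$$

We have $\mathbb E\xi^2=1$ and $\mathbb E[\xi\zeta]=\mathbb E[w_2\sin w_2]=\psi$. Since $|\xi_\delta|\le\sqrt2|w_2|$, dominated convergence gives $\mathbb E(\xi_\delta-\xi)^2\to0$.

**An exact formula.** Fix $\nu$ and $\mu$, and write $V=V(\nu,\mu)$. In $L^2(\nu)\oplus\mathbb R^{\mathcal I}$, let $p_k=(\chi_k,\sqrt{\mu/m_k}\,e_k)$. Let $Q$ be the projection onto the orthogonal complement of $\{p_k:k\ne0\}$. Then $\|Qp_0\|^2=V$.

Let $H$ be the Gram matrix of the sites for the kernel induced by $\nu$. Up to the signs $(-1)^k$, the vectors $p_0+\delta\xi_\delta$ and $p_k$, $k\neq0$, have Gram matrix $H+\mu M^{-1}$. The dual basis vector of $p_0+\delta\xi_\delta$ is $p/\|p\|^2$, where $p=Q(p_0+\delta\xi_\delta)$. By (11), the corresponding ridge predictor $f$ satisfies

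$$f(x)=\eta\,\frac{\langle p,\phi(x)\rangle}{\|p\|^2},\qquad Df=\eta\,\frac{\langle p,\zeta\rangle}{\|p\|^2}. \tag{13}$$

**A deterministic estimate.** Let $\Pi$ be the projection in $L^2(\nu)$ onto the span of the $\chi_k$, $k\in\mathcal I$. With norms and inner products in $L^2(\nu)$, put

$$\omega=\|\xi_\delta-\xi\|+\|\Pi\xi\|+\|\Pi\zeta\|+\big|\|\xi\|^2-1\big|+|\langle\xi,\zeta\rangle-\psi| .$$

Every $p_k$ lies in $\operatorname{ran}\Pi\oplus\mathbb R^{\mathcal I}$. Hence

$$\|p-Qp_0-\delta\xi\|\le\delta\omega,\qquad |\langle Qp_0,\xi\rangle|+|\langle Qp_0,\zeta\rangle|\le\omega\sqrt V .$$

Recall that $|\zeta|\le\sqrt2$. When $\omega$ is below an absolute constant, we obtain

$$\|p\|^2=(V+\delta^2)(1+O(\omega)),\qquad \langle p,\zeta\rangle=\delta\psi+O\big(\omega\sqrt{V+\delta^2}\big),$$

with absolute implied constants. By (13),

$$\frac\delta\eta Df=\psi\,\frac{\delta^2}{\delta^2+V}+O(\omega). \tag{14}$$

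**The exact kernel.** The functions $\xi$ and $\zeta$ are odd in $w_2$, and the $\chi_k$ do not depend on $w_2$. For $\nu=\nu_\infty$ we thus have $\Pi\xi=\Pi\zeta=0$ and $\omega=\|\xi_\delta-\xi\|\to0$, independently of $\mu$. This proves the second limit.

For $\nu=\nu_\infty$ and $\mu=0$, the function in (13) interpolates the labels and has RKHS norm at most $\eta/\|p\|$. By Lemma A.2, $\|p\|^2\ge(1-o(1))S/2\ge\eta^2$. The dataset is therefore admissible.

**The sampled kernel.** For $\nu=\nu_P$, the first term of $\omega$ tends to zero in mean square. The last two tend to zero in probability by the law of large numbers.

For the other two terms, condition on $(w_1,|w_2|,b)$ for every feature. The $P\times P$ matrix $\Pi$ is then fixed, with trace at most $2n+2$ and diagonal entries in $[0,1]$. The signs of $w_2$ remain independent and uniform. Writing $\xi_j$ for the value of $\xi$ at the $j$-th sample, we get for every $t>0$

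$$\mathbb E\|\Pi\xi\|^2=\frac1P\,\mathbb E\sum_j\Pi_{jj}\xi_j^2\le\frac{t^2(2n+2)}P+\mathbb E\big[\xi^2\mathbf 1_{|\xi|>t}\big].$$

Since $n/P\to0$ and $t$ is arbitrary, the left side tends to zero. The same argument applies to $\zeta$.

Thus $\omega\to0$ in probability. By (14), $\frac\delta\eta D\hat f-\psi G\to0$ in probability. By (6) and $\eta/\delta=2\sqrt{1+\tau}$, this sequence is bounded in $L^2$. It therefore converges in $L^1$. ∎

### A.6 Lower Bounds

**Proof of Theorems 4.1(ii) and 5.1(ii).** The error $V(\nu_\infty,\mu)$ increases with $\mu$, and $g$ is decreasing. Proposition A.3 and Lemma A.4 therefore give

$$\inf_{\mu\ge\lambda}\big(\mathbb ED\hat f-Df_\mu\big)\ge2\sqrt{1+\tau}\,\big(c\psi\min(\tau,1)-o(1)\big),$$

$$\mathbb E|D\hat f-\mathbb ED\hat f|\ge2\sqrt{1+\tau}\,\big(c\psi\sqrt{\min(\tau,1)}-o(1)\big).$$

Since $\tau\ge\tau_*$, the $o(1)$ terms eventually cost at most a factor of two. This proves both bounds for the dataset with repetitions.

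Let $f^*$ be an interpolant of norm at most one. Move the inputs slightly so that they are distinct, and label them by $f^*$. The dataset remains admissible.

For fixed $N,P,\lambda$ and each draw of the features, $\hat f(x_\pm)$ is continuous in the inputs and bounded by $\sqrt{N/(2\lambda)}$. It is therefore continuous in $L^1$. The values $f_\mu(x_\pm)$ are continuous in the inputs, uniformly over $\mu\ge\lambda$. A small enough perturbation preserves both bounds with $c$ halved. ∎

Before the perturbation, $K$ has rank at most $2n+2$. By continuity, we can keep the effective dimension $\operatorname{Tr}(KR)$ below $2n+3=O(\log^3\Lambda)$.

For Remark 5.3, note that $f^\circ(x)=\mathbb E[\xi\phi(x)]$ has RKHS norm at most one. It vanishes on the horizontal axis, and $f^\circ(z_0)=(1+o(1))\delta$. Its labels on the sites are thus $(1+o(1))\delta/\eta$ times ours. The remark follows by linearity and the same perturbation argument.

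**Proof of Corollary 4.2.** The site $z_*=z_{k_*}$ has multiplicity one. Let $e_*\in\mathbb R^N$ be its indicator. The kernel vanishes at infinity, so by taking $k_*$ large and the perturbation small we can ensure that $y'=K(X,z_*)$ satisfies $\|y'-e_*\|\le1/N$. Since $\tau\to1/(\gamma\lambda)$, the bound in Theorem 4.1(ii) is at least some $\kappa_0>0$ independent of $N$.

*Case $\mu\ge e^{-2\kappa_0}\lambda$.* Use the labels of Theorem 4.1(ii), which covers $\mu\ge\lambda$. For $t>0$, the derivative of $t/(t+\mu)$ with respect to $\log\mu$ is at most $\frac14$ in absolute value. For the remaining $\mu$ we thus have

$$\|f_\mu-f_\lambda\|_{\mathcal H}\le\tfrac14\log(\lambda/\mu)\le\kappa_0/2 ,$$

and a gap of $\kappa_0/2$ remains.

*Case $\mu<e^{-2\kappa_0}\lambda$.* Use the admissible labels $y'$ and the test point $z_*$. By Cauchy–Schwarz,

$$f_\mu(z_*)=y'^T(K+\mu I)^{-1}y'\ge\frac{(e_*^Ty')^2}{e_*^T(K+\mu I)e_*}=\frac1{1+\mu}.$$

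On the other hand, $\hat f(z_*)=e_*^T(I-\lambda R_P)y'$, where $\|I-\lambda R_P\|\le1$ and $e_*^TR_Pe_*\ge1/(e_*^TFF^Te_*+\lambda)$. Jensen's inequality gives

$$\mathbb E\hat f(z_*)\le\frac1{1+\lambda}+\frac1N .$$

The gap is at least $(1+e^{-2\kappa_0}\lambda)^{-1}-(1+\lambda)^{-1}-1/N$, which is bounded below for large $N$. ∎

**Proof of Corollary 5.2.** Let $U=|D\hat f-Df|$. By Theorem 5.1(ii) and the triangle inequality, $\mathbb EU\ge\frac12c\psi\sqrt\tau$. By Theorem 5.1(i), $\mathbb EU^2\le10\tau+(\mathbb EU)^2$. The Paley–Zygmund inequality gives

$$\mathbb P\big(U\ge\tfrac12\mathbb EU\big)\ge\frac{(\mathbb EU)^2}{4\,\mathbb EU^2},$$

and the right side is bounded below in terms of $\psi$ alone. Since $U\le\max_\pm|\hat f(x_\pm)-f(x_\pm)|$, the claim follows. ∎
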